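\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{definition}{\sc Definition}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\noindent{\bf Proof:\ }}{\hfill$\square$\medskip}

\title{A Short Proof of Optimality for Control Design under \\ Limited Model Information with Independent \\ Stochastically-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear quadratic control is considered for interconnected discrete-time systems whose state matrix has finite second moments and is independent across time and across subsystems. The input matrix and the input weight are deterministic and block diagonal. Each controller sees the state and its own current parameters, but knows the current parameters of the other subsystems only statistically. Farokhi and Johansson found the optimal controller for this problem. We give a short, self-contained proof of their finite-horizon theorem. It rests on one observation: at each step, the proposed input and its successor state have the same inner product with every admissible input and its successor state. This gives the optimality and the optimal cost together, without dynamic programming and without decomposing the competing controller. For time-invariant data and moments, positive-definite weights, and a mean square stabilizable plant, their infinite-horizon theorem follows from the same identity and one trace inequality. We also recover the design with full model information and, for fully-actuated subsystems with identity weights, the bound on the performance degradation ratio.
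\end{abstract}

\section{Introduction}
\subsection{Motivation}
In a power grid or another shared infrastructure, measurements may circulate freely while models do not. The operator of a generator can track how the local load changes its own dynamics, but may have only long-run statistics for the rest of the network. Farokhi and Johansson~\cite{FJ} formulated this situation as a linear quadratic problem with a random state matrix, in which each controller knows one block row. Their main theorem gives the optimal controller explicitly. It is the sum of a centralized gain acting on the mean model and local gains acting on the deviations from the mean.

This answer looks much like the classical regulator, whose optimality can be checked in a few lines. The aim of this paper is to give a check of similar length under the information constraint. A two-node example is used along the way to show where the constraint enters.

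\subsection{Related Studies}
The closest work is~\cite{FJ} itself. Its finite-horizon proof uses dynamic programming. At each step, an arbitrary controller is split into a conditional mean and $N$ local deviations. The cost is expanded accordingly, the cross terms are removed using the independence of the deviations, and $N+1$ squares are completed. The minimizer is then substituted back to find the Riccati recursion. The infinite-horizon proof follows the monotone iteration of De~Koning~\cite{DeKoning}, who studied controllers that know only the statistics; see also~\cite{DMZ} for that setting. The iterates are bounded in~\cite{FJ} by a theorem from~\cite{DeKoning} or, for parameter-dependent stabilizing gains, by the spectral analysis of a Kronecker product.

Related information structures have been treated by other methods. The authors of~\cite{MLD} reduce switched problems with locally known parameters to static quadratic team problems. The authors of~\cite{AON} use a dynamic program based on common information. For local and remote controllers with unreliable links, Afshari and Mahajan~\cite{AM} replace dynamic programming by the classical telescoping argument~\cite[Ch.~8]{Astrom}. Theirs is the most elementary method we know of for problems of this kind. It still splits an arbitrary controller into a conditional mean and local deviations, uses conditional independence to separate the cost, and completes a square for each part.

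We borrow several ideas. The telescoping sum is that of~\cite{Astrom,AM}, and the monotone iteration is that of~\cite{DeKoning,FJ}. Certifying optimality in a quadratic team by an orthogonality condition goes back to Radner~\cite{Radner}, and the vector $\lambda$ in our proof is the usual costate. The comparison with the deadbeat controller in Section~\ref{sec:ratio} comes from~\cite{LD,FJ}. No result of these works is assumed in our proofs.

\subsection{Main Contribution}
The contribution is a simpler proof of the main theorem of~\cite{FJ}, both in its finite-horizon form~\cite[Theorem~1]{FJ} and in its infinite-horizon form~\cite[Theorem~2]{FJ}. The controllers and the Riccati equations are due to those authors.

In Theorem~\ref{tho:finite}, we do not analyze the quadratic cost of a competing controller. We compute its inner product with the proposed controller, which is \emph{affine} in the competitor, and find that the competitor drops out. The remaining constant is the Riccati expression. This one calculation replaces the decomposition of the competitor, the separation of the cost, the $N+1$ minimizations, and the back substitution. It also needs less independence than the decomposition does (Remark~\ref{rem:mean}).

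In Theorem~\ref{tho:infinite}, for time-invariant data and moments and positive-definite weights, we bound the Riccati iterates by a single trace inequality. It applies whenever admissible controls can drive the state to zero in mean square. Hence constant stabilizing gains and square-integrable local stabilizing gains are covered together, with no stability theory.

\subsection{Paper Outline}
Section~\ref{sec:model} describes the plant. Section~\ref{sec:limited} contains the two main proofs. Sections~\ref{sec:full} and~\ref{sec:ratio} deduce the results on full model information and on performance degradation, and Section~\ref{sec:con} concludes.

\subsection{Notation}
For symmetric matrices, $\geq$ and $>$ denote the semidefinite and definite orders. We write $\|v\|_X^2=v^\T Xv$, and $\|v\|$ is the Euclidean norm. Vectors and matrices are partitioned according to the subsystems. The $i^{\textrm{th}}$ block row of $A$ is $A_{i\bullet}=[A_{i1}\;\cdots\;A_{iN}]$. The block-diagonal part of $X$ is $X_\dd=\diag(X_{11},\dots,X_{NN})$, so $X_\dd\geq0$ whenever $X\geq0$.

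\section{Interconnected Systems with Stochastically-Varying Parameters} \label{sec:model}
The plant consists of $N$ subsystems with states $x_i(k)\in\mathbb{R}^{n_i}$ and inputs $u_i(k)\in\mathbb{R}^{m_i}$, governed by
\begin{equation} \label{eqn:sys}
x_i(k+1)=A_{i\bullet}(k)x(k)+B_{ii}(k)u_i(k),\qquad 1\leq i\leq N.
\end{equation}
In stacked form, $x(k+1)=A(k)x(k)+B(k)u(k)$. The block-diagonal matrices $B(k)$ and the initial state $x(0)=x_0\in\mathbb{R}^n$ are deterministic. The matrices $A(k)$ are random with finite second moments, and we set $\bar A(k)=\E\{A(k)\}$ and $\tilde A(k)=A(k)-\bar A(k)$. The next two assumptions hold throughout.

\begin{assumption} \label{as:time}
The matrices $A(0),A(1),\dots$ are independent.
\end{assumption}

\begin{assumption} \label{as:rows}
For every $k$ and $i\neq j$, the block rows $A_{i\bullet}(k)$ and $A_{j\bullet}(k)$ are independent.
\end{assumption}

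These are the assumptions of independence in time and between subsystems made in~\cite{FJ}. They are written there for individual blocks, but are used in the joint form given here.

\begin{example}
Take two scalar subsystems with $B(k)=I$ and $A(k)=\bar A+\diag(\alpha_1(k),\alpha_2(k))$, where all the $\alpha_i(k)$ are independent with mean zero and variance $\sigma^2$. The linearized network of two power converters in~\cite{FJ} has this structure, with $\alpha_i(k)$ describing the load at node~$i$. \hfill$\rhd$
\end{example}

\section{Optimal Design with Limited Model Information} \label{sec:limited}
Let $\mathcal{G}_i(k)$ be the $\sigma$-algebra generated by $A(0),\dots,A(k-1)$ and $A_{i\bullet}(k)$.

\begin{definition} \label{def:local}
A random vector $v=(v_1,\dots,v_N)$ is local at time $k$ if each $v_i$ is square integrable and $\mathcal{G}_i(k)$-measurable. A control sequence $u$ is admissible if $u(k)$ is local at time $k$ for every $k$.
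\end{definition}

Under an admissible control, induction on~\eqref{eqn:sys} shows that $x(k)$ is a square-integrable function of $A(0),\dots,A(k-1)$ and that \emph{$x(k+1)$ is local at time $k$}. Here $A(k)x(k)$ is square integrable because its two factors are independent. Moreover, by Assumptions~\ref{as:time} and~\ref{as:rows},
\begin{equation} \label{eqn:blind}
\E\{\tilde A_{j\bullet}(k)\,|\,\mathcal{G}_i(k)\}=0,\qquad j\neq i.
\end{equation}

\begin{remark}
The minimization in the proof of~\cite[Theorem~1]{FJ} is over the possibly nonlinear laws $u_i(k)=\psi_i(A_{i\bullet}(k);x(0),\dots,x(k))$, which have no preview of future parameters. Any such law with finite cost is admissible, since the input weight below is positive definite. Our optimal controller has this form and uses only the first two moments of the other parameters. It therefore also solves the problem of~\cite{FJ}.
\end{remark}

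\subsection{Finite-Horizon Cost Function}
Given $Q(k)\geq0$ and block-diagonal $R(k)>0$, the cost is
$$
J_T(x_0,u)=\E\bigg\{\|x(T)\|_{Q(T)}^2+\sum_{k=0}^{T-1}\Big(\|x(k)\|_{Q(k)}^2+\|u(k)\|_{R(k)}^2\Big)\bigg\}.
$$
For $X\geq0$, with $B=B(k)$ and $R=R(k)$, introduce the classical gain and Riccati maps
$$
L_k(X)=-(R+B^\T XB)^{-1}B^\T X,\qquad \Phi_k(X)=X(I+BL_k(X)).
$$
The definition of $L_k$ says that
\begin{equation} \label{eqn:normal}
RL_k(X)=-B^\T\Phi_k(X).
\end{equation}
In particular, $\Phi_k(X)=L^\T RL+(I+BL)^\T X(I+BL)\geq0$, where $L=L_k(X)$. The recursion below is thus well defined and keeps $P(k)\geq0$. Note also that $L_k(X_\dd)$ is block diagonal.

\begin{theorem} \label{tho:finite}
Let $P(T)=Q(T)$ and, for $k=T-1,\dots,0$, writing $X=P(k+1)$, let
\begin{align}
K(k)&=L_k(X)\bar A(k)+L_k(X_\dd)\tilde A(k), \label{eqn:K}\\
P(k)&=Q(k)+\bar A(k)^\T\Phi_k(X)\bar A(k)+\E\{\tilde A(k)^\T\Phi_k(X_\dd)\tilde A(k)\}, \label{eqn:P}
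\end{align}
and $H(k)=R(k)+B(k)^\T XB(k)$. Every admissible control satisfies
\begin{equation} \label{eqn:gap}
J_T(x_0,u)=x_0^\T P(0)x_0+\sum_{k=0}^{T-1}\E\big\{\|u(k)-K(k)x(k)\|_{H(k)}^2\big\}.
\end{equation}
The feedback $u(k)=K(k)x(k)$ is the almost surely unique optimal admissible control, and the optimal cost is $x_0^\T P(0)x_0$.
\end{theorem}

\begin{proof}
Fix $k$ and the state $x=x(k)$ produced by an admissible control, and omit the time index. Let $u$ be any input that is local at time $k$, and set
$$
y=Ax+Bu,\qquad u^*=Kx,\qquad y^*=Ax+Bu^*,\qquad \lambda=\big(\Phi(X)\bar A+\Phi(X_\dd)\tilde A\big)x.
$$
The vector $y$ is local. So is $u^*$, because $L(X_\dd)$ is block diagonal. From~\eqref{eqn:normal} and from $y^*=(I+BL(X))\bar Ax+(I+BL(X_\dd))\tilde Ax$, we get
$$
Ru^*=-B^\T\lambda,\qquad Xy^*=\lambda+W\tilde Ax,\qquad\text{where } W=(X-X_\dd)(I+BL(X_\dd)).
$$
The diagonal blocks of $W$ are zero. Since $y-Bu=Ax$, it follows that
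\begin{equation} \label{eqn:path}
u^\T Ru^*+y^\T Xy^*=x^\T A^\T\lambda+\sum_{i\neq j}y_i^\T W_{ij}\tilde A_{j\bullet}x.
\end{equation}
Each term of the sum has mean zero by~\eqref{eqn:blind}, as $y_i$ and $x$ are $\mathcal{G}_i(k)$-measurable. In the remaining term, $A=\bar A+\tilde A$ is independent of $x$, so~\eqref{eqn:P} gives
\begin{equation} \label{eqn:key}
\E\{u^\T Ru^*+y^\T Xy^*\}=\E\{x^\T(P(k)-Q)x\}=:c.
\end{equation}
The number $c$ does not depend on $u$. In particular, \eqref{eqn:key} holds with $(u,y)=(u^*,y^*)$, and therefore
$$
\E\big\{\|u-u^*\|_H^2\big\}=\E\big\{\|u-u^*\|_R^2+\|y-y^*\|_X^2\big\}=\E\big\{\|u\|_R^2+\|y\|_X^2\big\}-2c+c.
$$
For $u=u(k)$, the right-hand side is
$$
\E\big\{\|x(k)\|_{Q(k)}^2+\|u(k)\|_{R(k)}^2+\|x(k+1)\|_{P(k+1)}^2-\|x(k)\|_{P(k)}^2\big\}.
$$
Summing over $k$ proves~\eqref{eqn:gap}. The feedback is admissible because $u^*$ is local at each step, and the remaining claims follow from $H(k)>0$.
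\end{proof}

\begin{remark} \label{rem:dictionary}
Equations~\eqref{eqn:K} and~\eqref{eqn:P} are those of~\cite[Theorem~1]{FJ} in block notation. That paper uses the operator $\mathbf{R}(A,X,B,R)=A^\T(X-XB(R+B^\T XB)^{-1}B^\T X)A$, the $i^{\textrm{th}}$ block column $B_i$ of $B$, and the matrix $\tilde A_i$ obtained from $\tilde A$ by setting all block rows but the $i^{\textrm{th}}$ to zero. Clearly, $\bar A^\T\Phi(X)\bar A=\mathbf{R}(\bar A,X,B,R)$. The products $B_i^\T XB_i$, $B_i^\T X\tilde A_i$, and $\tilde A_i^\T X\tilde A_i$ involve $X$ only through $X_{ii}$, so
$$
\big[L(X_\dd)\tilde A\big]_{i\bullet}=-(R_{ii}+B_i^\T XB_i)^{-1}B_i^\T X\tilde A_i,\qquad
\tilde A^\T\Phi(X_\dd)\tilde A=\sum_{i=1}^N\mathbf{R}(\tilde A_i,X,B_i,R_{ii}).
$$
\end{remark}

\setcounter{example}{0}
\begin{example}[Cont'd]
Let $T=1$, $Q(0)=0$, $R(0)=I$, and $Q(1)=X=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Then $\Phi(X)=-L(X)=\frac18\left[\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right]$ and $\Phi(X_\dd)=-L(X_\dd)=\frac23I$, which gives $P(0)=\bar A^\T\Phi(X)\bar A+\frac23\sigma^2I$. The sum in~\eqref{eqn:path} is $\frac13(y_1\alpha_2x_2+y_2\alpha_1x_1)$. Its mean is zero because neither node can react to the current load of the other. \hfill$\rhd$
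\end{example}

\begin{remark} \label{rem:mean}
Assumption~\ref{as:rows} was used only through~\eqref{eqn:blind}. Hence Theorem~\ref{tho:finite}, and Theorem~\ref{tho:infinite} below, remain valid if it is weakened to $\E\{\tilde A_{j\bullet}(k)\,|\,A_{i\bullet}(k)\}=0$ for $j\neq i$. In the example, this allows $\alpha_i(k)=s(k)\xi_i(k)$, with a common random amplitude $s(k)$ and independent symmetric signs $\xi_i(k)$. A competitor such as $u_i(k)=|\alpha_i(k)|$ then has correlated local deviations, so its cost does not separate into $N+1$ parts as it does in~\cite{FJ}.
\end{remark}

\subsection{Infinite-Horizon Cost Function}
We now take $Q(T)=0$ and minimize $J_\infty(x_0,u)=\lim_{T\to\infty}J_T(x_0,u)$ in the time-invariant setting of~\cite{FJ}.

\begin{assumption} \label{as:stat}
The matrices $\bar A(k)=\bar A$, $\E\{A(k)\otimes A(k)\}$, and $B(k)=B$, and the running weights $Q(k)=Q>0$ and $R(k)=R>0$, do not depend on $k$.
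\end{assumption}

The recursion~\eqref{eqn:P} then reads $P(k)=f(P(k+1))$, where
$$
f(X)=Q+\bar A^\T\Phi(X)\bar A+\E\{\tilde A(k)^\T\Phi(X_\dd)\tilde A(k)\}.
$$
The last term is a fixed linear function of $\Phi(X_\dd)$. Thus $f$ does not depend on $k$ and is continuous on the positive-semidefinite matrices.

\begin{definition} \label{def:steer}
System~\eqref{eqn:sys} is mean square steerable if, for each $x_0$, some admissible control achieves $\E\{\|x(k)\|^2\}\to0$.
\end{definition}

\begin{theorem} \label{tho:infinite}
Let Assumption~\ref{as:stat} hold and let~\eqref{eqn:sys} be mean square steerable. Then $P=f(P)$ has exactly one positive-semidefinite solution, and this solution is positive definite. The feedback
\begin{equation} \label{eqn:Kinf}
u(k)=\big(L(P)\bar A+L(P_\dd)\tilde A(k)\big)x(k)
\end{equation}
is the almost surely unique admissible minimizer of $J_\infty$, and its cost is $x_0^\T Px_0$. The closed loop is mean square stable, i.e., $\E\{\|x(k)\|^2\}\to0$ for every $x_0$.
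\end{theorem}

\begin{proof}
Let $X_0=0$ and $X_{t+1}=f(X_t)$. By Theorem~\ref{tho:finite}, $x_0^\T X_tx_0$ is the optimal cost over $t$ steps, so $X_t$ is nondecreasing. For each standard basis vector $e_\ell$ of $\mathbb{R}^n$, take a control $u^\ell$ as in Definition~\ref{def:steer}, with trajectory $x^\ell$ starting at $e_\ell$. Choose $\tau$ such that $\sum_\ell\E\{\|x^\ell(\tau)\|^2\}\leq\frac12$, and let $C=\sum_\ell J_\tau(e_\ell,u^\ell)<\infty$. In the problem with horizon $\tau$ and terminal weight $X_t$, the optimal cost from $e_\ell$ is $e_\ell^\T X_{t+\tau}e_\ell$. Compare it with the cost of $u^\ell$, use $X_t\leq(\tr X_t)I$, and sum over $\ell$ to get
$$
\tr X_t\leq\tr X_{t+\tau}\leq C+\tfrac12\tr X_t.
$$
Hence $\tr X_t\leq2C$, and $X_t$ converges to a fixed point of $f$ that is at least $X_1=Q>0$.

Now let $P\geq0$ be any fixed point, let $K(k)$ be the corresponding gain in~\eqref{eqn:Kinf}, and let $H=R+B^\T PB$. Identity~\eqref{eqn:gap} with terminal weight $P$ is
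$$
J_T(x_0,u)+\E\{\|x(T)\|_P^2\}=x_0^\T Px_0+\sum_{k=0}^{T-1}\E\big\{\|u(k)-K(k)x(k)\|_H^2\big\}.
$$
It shows that~\eqref{eqn:Kinf} has finite cost. Since $Q>0$, every control with finite cost has $\E\{\|x(T)\|^2\}\to0$, and so
$$
J_\infty(x_0,u)=x_0^\T Px_0+\sum_{k=0}^{\infty}\E\big\{\|u(k)-K(k)x(k)\|_H^2\big\}.
$$
Thus~\eqref{eqn:Kinf} is stabilizing and uniquely optimal. Finally, $x_0^\T Px_0$ equals the optimal cost for every $x_0$, which determines $P$.
\end{proof}

The second paragraph of the proof does not use steerability, so steerability is also necessary for a positive-semidefinite solution to exist. The stabilizability hypotheses of~\cite{FJ} are special cases.

\begin{corollary} \label{cor:stab}
Under Assumption~\ref{as:stat}, the conclusions of Theorem~\ref{tho:infinite} hold if~\eqref{eqn:sys} is made mean square stable either (a)~by $u(k)=\Gamma x(k)$ with a constant matrix $\Gamma$, or (b)~by $u_i(k)=\Gamma_i(A_{i\bullet}(k))x(k)$, $1\leq i\leq N$, with gains that have finite second moments.
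\end{corollary}

\begin{proof}
In both cases, the gain at time $k$ is square integrable and independent of $x(k)$. By induction the control is admissible, so the system is mean square steerable.
\end{proof}

By Remark~\ref{rem:dictionary}, case~(a) is~\cite[Theorem~2]{FJ}. Case~(b) gives~\cite[Corollary~3]{FJ}, whose proof also takes the second moments of the gains to be finite. That corollary further assumes that the $A(k)$ are identically distributed, which is not needed here.

\section{Optimal Design with Full Model Information} \label{sec:full}
With full model information, $u(k)$ may be any square-integrable function of $A(0),\dots,A(k)$.

\begin{corollary} \label{cor:full}
Theorems~\ref{tho:finite} and~\ref{tho:infinite} hold for this class of controls if each block-diagonal part $X_\dd$ or $P_\dd$ is replaced by the whole matrix and steerability refers to this class. In particular, the optimal gains are $L_k(P(k+1))A(k)$ and $L(P)A(k)$, respectively.
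\end{corollary}

\begin{proof}
Regard the plant as a single subsystem, and apply the two theorems with $N=1$.
\end{proof}

These are the designs of~\cite[Theorems~4 and~5]{FJ}, since Assumption~\ref{as:rows} gives $\E\{\tilde A^\T\Phi(X)\tilde A\}=\sum_i\E\{\mathbf{R}(\tilde A_i,X,B,R)\}$.

\setcounter{example}{0}
\begin{example}[Cont'd]
With full model information, $P(0)=\bar A^\T\Phi(X)\bar A+\frac58\sigma^2I$. Sharing the current loads therefore saves $\sigma^2\|x_0\|^2/24$. \hfill$\rhd$
\end{example}

\section{Performance Degradation under Limited Model Information} \label{sec:ratio}
Let $P^{\mathrm{LMI}}$ and $P^{\mathrm{FMI}}$ be the infinite-horizon cost matrices with limited and with full model information. The performance degradation ratio of~\cite{FJ} is
$$
r=\sup_{x_0\neq0}\frac{x_0^\T P^{\mathrm{LMI}}x_0}{x_0^\T P^{\mathrm{FMI}}x_0}.
$$
The bound in~\cite[Theorem~6]{FJ}, which is also derived there with $Q=R=I$, can be read off from the first time step.

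\begin{theorem}
Let Assumption~\ref{as:stat} hold with $Q=R=I$, and let every $B_{ii}$ be square with smallest singular value at least $\epsilon>0$. Then $r\leq1+1/\epsilon^2$.
\end{theorem}

\begin{proof}
The deadbeat control $u(k)=-B^{-1}A(k)x(k)$ is admissible and gives $x(k)=0$ for $k\geq1$. So both cost matrices exist, and $x_0^\T P^{\mathrm{LMI}}x_0\leq\|x_0\|^2+\E\{\|B^{-1}A(0)x_0\|^2\}$. Along the optimal trajectory with full model information, the Cauchy--Schwarz inequality gives
$$
\|B^{-1}A(0)x_0\|^2=\|B^{-1}x(1)-u(0)\|^2\leq(1+1/\epsilon^2)\big(\|x(1)\|^2+\|u(0)\|^2\big).
$$
The claim follows because $\|x_0\|^2+\E\{\|u(0)\|^2+\|x(1)\|^2\}\leq x_0^\T P^{\mathrm{FMI}}x_0$.
\end{proof}

\section{Conclusion} \label{sec:con}
For parameters that are independent across time and across subsystems, the optimality of the controller of Farokhi and Johansson reduces to the inner product identity~\eqref{eqn:key}. A telescoping sum gives the finite-horizon theorem, and one trace inequality extends it to the time-invariant, mean square stabilizable case with positive-definite weights. The argument uses that the input matrix is deterministic and that the parameters have no memory. Whether an equally short argument exists for random input matrices or Markovian parameters is left for future work.

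\end{document}
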